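# Minimax Exponents in Power Norms Beyond the Smoothness of a Sobolev Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel regression is usually analyzed in the power norms $\|\cdot\|_\gamma$ between the $L_2$-norm ($\gamma=0$) and the RKHS norm ($\gamma=1$). We determine the minimax exponent for every $\gamma>1$ and every source exponent $\beta>\gamma$ in the following setting. The RKHS is a Sobolev space of order $r>d/2$ on a smooth bounded domain, and $p=d/(2r)$. The unknown marginal distribution has a positive, bounded density and satisfies the embedding property with an exponent $\alpha\in(p,1]$ and a sufficiently large constant. For $\gamma\ge2-p$, every nonzero kernel expansion has infinite norm. We show that polynomial rates nevertheless exist in this range if and only if $\gamma<2-\frac{\alpha-p}{1-p}$. The minimax exponent then contains a new term that depends on $\alpha$, although the target lies in the RKHS. The lower bound holds for all learning methods, and a smoothed two-stage estimator attains its exponent. For $\alpha=1$ we also prove a statistical converse of the representer theorem.

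## 1. Introduction

Let $D=((x_i,y_i))_{i=1}^n$ be an i.i.d. sample from a distribution $P$ on $X\times\mathbb R$ with marginal $\nu$ and regression function $f_P^*$. For a reproducing kernel Hilbert space (RKHS) $H$ with kernel $k$, the least-squares support vector machine (LS-SVM) is

$$f_{D,\lambda}=\operatorname*{argmin}_{f\in H}\Big\{\lambda\|f\|_H^2+\frac1n\sum_{i=1}^n(y_i-f(x_i))^2\Big\}.\tag{1}$$

Fischer and Steinwart [7] measure its error in the power spaces $[H]_\nu^\gamma$, $0\le\gamma\le1$, under three assumptions:

(i) *eigenvalue decay*: $\mu_i\lesssim i^{-1/p}$;

(ii) *source condition*: $f_P^*\in[H]_\nu^\beta$;

(iii) *embedding property*: $[H]_\nu^\alpha\hookrightarrow L_\infty(\nu)$, which goes back to [13].

For $1<\beta\le2$ they obtain the optimal squared error $n^{-(\beta-\gamma)/(\beta+p)}$. This expression does not involve $\alpha$, and it tends to zero for all $\gamma<\beta$. We ask how far the scale of norms can be extended, by any learning method, and at what rate.

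We answer this for the main example of [7], the Sobolev (Besov) RKHS of order $r$, where $p=d/(2r)$. In [7] the density of $\nu$ is bounded from above and from below, and the lower bound is used to verify (iii). We keep the upper bound and the positivity of the density, and assume (iii) directly. Put

$$\gamma_\alpha:=2-\frac{\alpha-p}{1-p}.$$

If the constant in (iii) is sufficiently large and $1<\gamma<\beta$, we show that the minimax exponent is

$$\rho^*=\begin{cases}\dfrac{\beta-\gamma}{\beta+p}&\text{if }\gamma<2-p,\\[2ex] \min\Big\{\dfrac{\beta-\gamma}{\beta+p},\ \dfrac{\min\{\beta,2\}-\gamma}{p\,(2-\gamma)}\cdot\dfrac{\gamma_\alpha-\gamma}{\gamma_\alpha-1}\Big\}&\text{if }2-p\le\gamma<\gamma_\alpha,\\[2ex] 0&\text{if }\gamma\ge\max\{2-p,\gamma_\alpha\}.\end{cases}\tag{2}$$

Our main result is the middle line, which occurs exactly when $\alpha<p(2-p)$. In this range the functions $k(x,\cdot)$ do not belong to $[H]_\nu^\gamma$. Hence LS-SVMs and all other spectral algorithms have infinite error unless they return zero, and a different estimator is needed. The second term of the minimum is the cost of not knowing $\nu$.

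Table 1 compares (2) with earlier work. Optimal rates for $\gamma\le1$ are due to Caponnetto and De Vito [5], Blanchard and Mücke [4], and [7]; see Zhang et al. [16] for further results with $\beta<1$. Rates for Tikhonov estimators in a scale of Hilbert norms go back to Cox [6]. The closest work is by Long et al. [11]. They obtain LS-SVM rates for $\gamma>1$ when $\sum_i\mu_i^{2-\gamma}<\infty$, and they give RKHSs in which the LS-SVM error is infinite otherwise. The first line of (2) is a variant of their result, which we prove because we need it uniformly in $\nu$ and for all $\beta>1$. Spaces beyond $H$ also appear in deterministic kernel approximation [8, 10]. We know of no earlier work that gives the minimax rate for $\gamma\ge2-p$ with unknown $\nu$.

| publication | norms | method | exponent for $f_P^*\in H$ |
|---|---|---|---|
| [5] | $\gamma=0$ | LS-SVM | $\frac{\beta}{\beta+p}$ |
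| [4], [7] | $0\le\gamma\le1$ | spectral methods, LS-SVM | $\frac{\beta-\gamma}{\beta+p}$ |
| [11] | $\gamma<2-p$ | (weighted) LS-SVM | $\frac{\beta-\gamma}{\beta+p}$ |
| this paper (Sobolev RKHSs) | all $1<\gamma<\beta$ | best possible | given by (2) |

*Table 1: Exponents of the squared error, without logarithmic factors. The LS-SVM entries are for $\beta\le2$, and each paper has its own further assumptions.*

Section 2 fixes the notation, Section 3 states the results, and Section 4 works out an example. The proofs are in Section 5 and the appendix.

## 2. Preliminaries

**Setting** Let $X\subseteq\mathbb R^d$ be non-empty, open, connected and bounded, with $C^\infty$-boundary, and let $\mu$ be the uniform distribution on $X$. Fix $r>d/2$ and put $p:=d/(2r)$. Let $H$ be the Sobolev space $H^r(X)=B^r_{2,2}(X)$ with any equivalent Hilbert norm. It is a separable RKHS of continuous functions with a bounded kernel $k$. We abbreviate $\|\cdot\|_\nu:=\|\cdot\|_{L_2(\nu)}$.

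**RKHS vs. $L_2$** All our marginals $\nu$ have a $\mu$-a.e. positive density. Hence $H\to L_2(\nu)$ is injective with dense range, and we identify functions with their equivalence classes. The operator

$$C_\nu h:=\int h(x)k(x,\cdot)\,d\nu(x)$$

on $H$ satisfies $\langle h,C_\nu h\rangle_H=\|h\|_\nu^2$ and $\|C_\nu\|\le\sup_xk(x,x)$. It has eigenvalues $\mu_1\ge\mu_2\ge\dots>0$ and eigenfunctions $e_i$ such that $(e_i)$ is an ONB of $L_2(\nu)$ and $(\mu_i^{1/2}e_i)$ is an ONB of $H$, see [14]. For $\nu=\mu$ we have $\mu_i\asymp i^{-1/p}$ by [7, Lemma 4.2]. We write $C_D$ for the operator of the empirical input distribution, and $g_D:=\frac1n\sum_iy_ik(x_i,\cdot)$.

**Power Spaces** For $\gamma\ge0$ put

$$\|f\|_{\gamma,\nu}^2:=\sum_i\mu_i^{-\gamma}\langle f,e_i\rangle_{L_2(\nu)}^2,$$

with value $\infty$ if $f\notin L_2(\nu)$. The space $[H]_\nu^\gamma$ consists of the functions of finite norm. Thus $[H]^0_\nu=L_2(\nu)$ and $[H]^1_\nu=H$. For $f,h\in H$ and $0\le\theta\le1$,

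$$\|f\|_{\gamma,\nu}=\|C_\nu^{(1-\gamma)/2}f\|_H,\qquad|\langle f,h\rangle_H|\le\|f\|_{2-\theta,\nu}\|h\|_{\theta,\nu}.\tag{3}$$

The norms are log-convex in $\gamma$, and they increase with $\gamma$ up to constants that do not depend on $\nu$.

**Learning Rates** A *learning method* is a jointly measurable map $(D,x)\mapsto f_D(x)$ for each sample size. It has the *rate* $(a_n)$ on a class $\mathfrak P$ if

$$\lim_{\tau\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathfrak P}P^n\big(\|f_D-f_P^*\|_{\gamma,\nu}^2>\tau a_n\big)=0.\tag{4}$$

The *minimax exponent* is the supremum of all $\rho\ge0$ such that some method has the rate $n^{-\rho}$. The symbol $O_P$ is always meant uniformly over the class, as in (4).

## 3. Assumptions and Results

**Assumptions** We fix constants $G>1$ and $A,B,\sigma>0$.

**3.1 Assumption (Marginal distributions)** For $p<\alpha\le1$, let $\mathfrak N_\alpha$ be the set of all distributions $\nu=w\mu$ on $X$ such that $0<w\le G$ holds $\mu$-a.e. and $\|\mathrm{Id}:[H]_\nu^\alpha\to L_\infty(\nu)\|\le A$.

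Since $C_\nu\le GC_\mu$, the bound $\mu_i\lesssim i^{-1/p}$ holds uniformly on $\mathfrak N_\alpha$. For $\alpha=1$ and $A^2\ge\sup_xk(x,x)$, the embedding property is automatic.

**3.2 Assumption (Joint distributions)** For $\beta>1$, let $\mathfrak P_{\alpha,\beta}$ be the set of all $P$ with marginal $\nu\in\mathfrak N_\alpha$, with $\|f_P^*\|_{\beta,\nu}\le B$, and with $\operatorname{Var}(y\mid x)\le\sigma^2$ almost surely.

Our minimax lower bounds use only Gaussian noise, so they also hold under the moment condition of [7]. We write

$$\theta:=2-\gamma,\qquad\theta_\alpha:=2-\gamma_\alpha=\frac{\alpha-p}{1-p},\qquad\bar\beta:=\min\{\beta,2\},\qquad\rho_1:=\frac{\beta-\gamma}{\beta+p}.$$

For $1<\gamma<\gamma_\alpha$ we put

$$\eta:=\frac{\theta-\theta_\alpha}{1-\theta_\alpha}=\frac{\gamma_\alpha-\gamma}{\gamma_\alpha-1}\in(0,\theta),\qquad\rho_2:=\frac{(\bar\beta-\gamma)\,\eta}{p\,\theta},\tag{5}$$

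and for $\gamma\ge\gamma_\alpha$ we put $\rho_2:=0$.

**Upper Rates** Fix an integer $m\ge\beta/2$. Starting from $f_D^{(0)}=v_D^{(0)}=0$, define for $l=1,\dots,m$

$$(C_D+\lambda)f_D^{(l)}=g_D+\lambda f_D^{(l-1)},\qquad(C_D+\lambda)v_D^{(l)}=f_D^{(m)}+\lambda v_D^{(l-1)}.\tag{6}$$

Here $f_D^{(1)}$ is the LS-SVM (1) and $f_D^{(m)}$ is its iterated version. The function $v_D^{(m)}$ approximately solves $C_\nu v=f_P^*$.

Let $\Pi_t$ be the spectral projection of the known operator $C_\mu$ onto its eigenvalues $\ge t$. Given $N$ further independent inputs $x_1',\dots,x_N'$ from $\nu$, put

$$\tilde f:=\frac1N\sum_{i=1}^Nv_D^{(m)}(x_i')\,\Pi_tk(x_i',\cdot),\qquad t:=N^{-1/p}.\tag{7}$$

Applying an empirical integral operator built from further inputs is also the idea of Fredholm learning [12].

**3.3 Theorem (Upper Rates)** *Let $p<\alpha\le1$ and $1<\gamma<\beta$. The following rates hold on $\mathfrak P_{\alpha,\beta}$.*

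*(i) If $\gamma<2-p$, then $f_D^{(m)}$ with $\lambda=n^{-1/(\beta+p)}$ has the rate $n^{-\rho_1}$.*

*(ii) Let $2-p\le\gamma<\gamma_\alpha$ and $N=N_n\to\infty$. Choose $\lambda=n^{-1/(\beta+p)}$ if $\beta\ge2$, and $\lambda=\max\{n^{-1/(\beta+p)},N^{-\eta/(p\theta)}\}$ otherwise. Then $\tilde f$ has the rate $n^{-\rho_1}+N^{-\rho_2}$.*

If no further inputs are available, splitting the sample in half gives the rate $n^{-\min\{\rho_1,\rho_2\}}$ in (ii).

**Lower Rates** From now on, $A_0$ is the constant from Lemma 5.6. It depends only on $H$ and $\alpha$.

**3.4 Theorem (Minimax Lower Rates)** *Let $p<\alpha\le1$, $A\ge A_0$ and $1<\gamma<\beta$. For every $\varepsilon>0$,*

$$\lim_{n\to\infty}\ \inf_{D\mapsto f_D}\ \sup_{P\in\mathfrak P_{\alpha,\beta}}P^n\big(\|f_D-f_P^*\|_{\gamma,\nu}^2>n^{-\rho-\varepsilon}\big)=1$$

*in each of the following cases:*

*(i) $\rho=\rho_1$, even if the supremum is restricted to $\nu=\mu$;*

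*(ii) $\rho=\rho_2$ and $\gamma\ge2-p$.*

Part (i) is the classical bound, and part (ii) is new. A method that uses $n$ labeled and $N$ unlabeled points is a special method for $n+N$ labeled points, and unlabeled points carry no information if $\nu=\mu$ is known. The two theorems therefore give the following.

**3.5 Corollary (Minimax Exponent)** *Under the assumptions of Theorem 3.4, the minimax exponent on $\mathfrak P_{\alpha,\beta}$ is given by (2). If $2-p\le\gamma<\gamma_\alpha$ and the method also receives $\lceil n^\ell\rceil$ unlabeled inputs, where $\ell\ge1$, then the minimax exponent is $\min\{\rho_1,\ell\rho_2\}$.*

Beyond $\gamma_\alpha$, even consistency for a fixed distribution fails.

**3.6 Theorem (Inconsistency)** *Let $p<\alpha\le1$, $A\ge A_0$, $\gamma\ge2-p$ and $\gamma>\gamma_\alpha$. For every learning method there is a $\nu\in\mathfrak N_\alpha$ with the following property. If $P$ has marginal $\nu$ and its conditional distributions have Lebesgue densities, then for every $n$ we have $P^n$-almost surely*

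$$f_D=0\quad\text{or}\quad f_D\notin[H]_\nu^\gamma.$$

For $2-p\le\gamma<\gamma_\alpha$, a successful method cannot be a kernel expansion. Our last result shows that for $\alpha=1$ a successful method has to be one, if derivatives are allowed. The classical converses of the representer theorem, such as [3], characterize regularizers. Here the method is arbitrary.

**3.7 Theorem (Converse Representer Theorem)** *Let $\alpha=1$, $A^2\ge\sup_xk(x,x)$ and $1<\gamma<\beta$. Suppose that a learning method has some rate on $\mathfrak P_{1,\beta}$. Let $P\in\mathfrak P_{1,\beta}$ have marginal $\mu$ and independent $\mathcal N(0,\sigma^2)$ noise. Then, with $P^n$-probability tending to one, $f_D\in H$ and the functional $\varphi\mapsto\langle f_D,\varphi|_X\rangle_H$ on $C_c^\infty(\mathbb R^d)$ is a finite linear combination of values and derivatives of $\varphi$ at $x_1,\dots,x_n$.*

**Discussion** The marginals in [7, Section 4] have densities bounded from below. They belong to $\mathfrak N_\alpha$ for every $\alpha>p$, with a suitable $A$. For $\beta\le2$ we have $\rho_2\to(\beta-\gamma)/p>\rho_1$ as $\alpha\downarrow p$. On that class, the rate $n^{-\rho_1}$ is therefore attainable for all $1<\gamma<\beta\le2$. In contrast, Theorem 3.4 shows that for no $\alpha>p$ do eigenvalue decay and the embedding property alone give this extension for all such $\beta$ and $\gamma$.

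The results have the following limits. The lower bounds lose a factor $n^{-\varepsilon}$, so they identify exponents and leave logarithmic factors open. They concern the $\nu$-dependent power norms of [7], not a fixed Sobolev norm. Theorem 3.3(ii) uses the positivity of the density, and the tuning is not adaptive. At $\gamma=\gamma_\alpha\ge2-p$ we exclude polynomial rates, but not consistency.

## 4. Example: The First-Order Sobolev Space

Let $X=(0,1)$ and $\|f\|_H^2=\int_0^1(f'^2+f^2)\,dx$, so that $p=1/2$. The equation $C_\nu v=f$ means $f-f''=wv$ with $f'(0)=f'(1)=0$. For such $f$,

$$\|f\|_{2,\nu}^2=\int_0^1\frac{(f-f'')^2}{w}\,dx.$$

The norms with $1<\gamma<2$ interpolate between this norm and $\|\cdot\|_H$. They penalize curvature in places where inputs are rare. An LS-SVM has kinks at the sample points, and kinks have finite norm only for $\gamma<3/2$. For larger $\gamma$ an estimator must spread its curvature, and it then meets regions of low density that the sample does not reveal.

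Take $\beta=2$. For $\alpha=2/3$ we have $\gamma_\alpha=5/3$, and (2) becomes

$$\rho^*=\begin{cases}(4-2\gamma)/5&\text{if }1<\gamma\le21/13,\\ 5-3\gamma&\text{if }21/13\le\gamma\le5/3,\\ 0&\text{if }5/3\le\gamma<2.\end{cases}$$

For $13/18<\alpha<3/4$, the exponent jumps at $\gamma=3/2$ from $1/5$ to a smaller positive value. For $\alpha\ge3/4$ it jumps from $1/5$ to $0$.

## 5. Proofs

Constants in $\lesssim$ may depend on $H$ and on fixed parameters. They never depend on sample sizes, dyadic levels, the distribution or the learning method.

**Localization** Fix a smooth $\chi\ge0$ with compact support in $(-1,1)^d$ and $\sum_{z\in\mathbb Z^d}\chi(\cdot-z)=1$. For $j\ge0$, let $\mathcal Q_j$ be the family of cubes $Q=2^{-j}(z+(-1,1)^d)$ that meet $X$, and put $\chi_Q:=\chi(2^j\cdot-z)$. Every point lies in at most $2^d$ cubes of $\mathcal Q_j$, and almost every point of $X$ lies in exactly $2^d$. We put

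$$t_j:=2^{-2rj},\qquad\text{so that}\qquad t_j^p=2^{-jd},\quad|\mathcal Q_j|\lesssim t_j^{-p},\quad\mu(Q)\lesssim t_j^p.$$

A smooth function $\varphi$ on $\mathbb R^d$ is *$j$-regular* if its derivatives of each order $l\le\lceil r\rceil$, including $l=0$, are bounded by $K2^{jl}$. The constant $K$ will be uniform in each application. Regularity is preserved by taking products and by increasing $j$.

**5.1 Lemma (Localization)** *For $j\ge0$ and $h\in H$,*

$$\sum_{Q\in\mathcal Q_j}\big(t_j^p\|h\chi_Q\|_\infty^2+t_j\|h\chi_Q\|_H^2\big)\lesssim\|h\|_\mu^2+t_j\|h\|_H^2.\tag{8}$$

*If $\varphi$ is $j$-regular and $h=\sum_{Q\in\mathcal Q_j}u_Q\varphi\chi_Q$ with real $u_Q$, then*

$$\|h\|_\mu^2+t_j\|h\|_H^2\lesssim t_j^p\sum_Qu_Q^2.\tag{9}$$

*Proof.* The map $g\mapsto(g\chi(\cdot-z))_z$ is bounded from $H^r(\mathbb R^d)$ to $\ell_2(H^r(\mathbb R^d))$. This follows from the Leibniz rule for integer orders and from interpolation otherwise. Extend $h$ to $\tilde h$ on $\mathbb R^d$ by an operator that is bounded on both $L_2$ and $H^r$, see [2, Chapter 5], and take $g=\tilde h(2^{-j}\cdot)$. By scaling and the Sobolev embedding, the summand in (8) is $\lesssim t_j^p\|g\chi(\cdot-z)\|_{H^r}^2$. Since $t_j^p\|g\|_{H^r}^2\lesssim\|h\|_\mu^2+t_j\|h\|_H^2$, we obtain (8).

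For (9), bounded overlap gives $\|h\|_{H^l}^2\lesssim2^{j(2l-d)}\sum_Qu_Q^2$ for $l=0$ and $l=\lceil r\rceil$. The interpolation inequality gives the same bound for $l=r$. ∎

Since $h^2\le2^d\sum_Q(h\chi_Q)^2$, inequality (8) implies

$$\|h\|_\infty^2\lesssim s^{-p}\big(\|h\|_\mu^2+s\|h\|_H^2\big),\qquad0<s\le1.\tag{10}$$

Put $F_\nu(s):=\sup_x\sum_{\mu_i\ge s}e_i(x)^2$. Testing with $h=\sum_{\mu_i\ge s}e_i(x)e_i$ shows that

$$\|h\|_\infty^2\le V\big(\|h\|_\nu^2+s\|h\|_H^2\big)\text{ for all }h\in H\quad\Longrightarrow\quad F_\nu(s)\le2V.\tag{11}$$

In particular, $F_\mu(s)\lesssim s^{-p}$.

### Upper Rates

In the next two lemmas, $P\in\mathfrak P_{\alpha,\beta}$, $C:=C_\nu$, and $\lambda=\lambda_n\to0$ satisfies $n^{-1/(\beta+p)}\le\lambda\le1$. The population versions of (6) are

$$v_P^{(l)}:=\sum_{i=0}^{l-1}\lambda^i(C+\lambda)^{-i-1}f_P^*,\qquad f_P^{(l)}:=Cv_P^{(l)}=f_P^*-\lambda^l(C+\lambda)^{-l}f_P^*.$$

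Since $m\ge\beta/2$, the spectral theorem gives, for $0\le\gamma\le\beta$ and $l\le m$,

$$\|f_P^{(m)}-f_P^*\|_{\gamma,\nu}^2\le B^2\lambda^{\beta-\gamma},\qquad\|v_P^{(l)}\|_\nu^2\lesssim\lambda^{\bar\beta-2}.\tag{12}$$

**5.2 Lemma (Iterated LS-SVM)** *For $1\le\gamma<2-p$ with $\gamma\le\beta$, we have $\|f_D^{(m)}-f_P^*\|_{\gamma,\nu}^2=O_P(\lambda^{\beta-\gamma})$. Moreover, $\|(C+\lambda)(C_D+\lambda)^{-1}\|\le2$ with probability tending to one, uniformly in $P$.*

*Proof.* There are $\lesssim s^{-p}$ eigenvalues $\ge s$, and $0<2-\gamma-p<2$. Summing over dyadic ranges of eigenvalues gives

$$\int\|(C+\lambda)^{-1}k(x,\cdot)\|_{\gamma,\nu}^2\,d\nu(x)=\sum_i\frac{\mu_i^{2-\gamma}}{(\mu_i+\lambda)^2}\lesssim\lambda^{-\gamma-p}.$$

Put $\xi:=(C+\lambda)^{-1}(g_D-Cf_P^*)$ and $R:=(C+\lambda)^{-1}(C_D-C)$. Both are averages of centered i.i.d. terms. Since $\mathbb E(y^2\mid x)$ and $k$ are bounded,

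$$\mathbb E\|\xi\|_{\gamma,\nu}^2+\mathbb E\|R\|_{\mathrm{HS}(H,[H]_\nu^\gamma)}^2\lesssim\lambda^{-\gamma-p}/n\le\lambda^{\beta-\gamma}.\tag{13}$$

Taking $\gamma=1$ shows that $\|R\|\le1/2$ with probability tending to one. The second assertion now follows from $C_D+\lambda=(\mathrm{Id}+R^*)(C+\lambda)$.

The differences $\Delta_l:=f_D^{(l)}-f_P^{(l)}$ satisfy

$$\Delta_l=\xi+\lambda(C+\lambda)^{-1}\Delta_{l-1}-R(f_P^{(l)}+\Delta_l).$$

We have $\|f_P^{(l)}\|_H\lesssim1$, and $\lambda(C+\lambda)^{-1}$ is a contraction in every power norm. Induction in $H$, using $\|R\|\le1/2$, gives $\|\Delta_l\|_H^2=O_P(\lambda^{\beta-1})$. A second induction in $[H]_\nu^\gamma$, using (13), gives $\|\Delta_l\|_{\gamma,\nu}^2=O_P(\lambda^{\beta-\gamma})$. Together with (12), this proves the first assertion. ∎

**5.3 Lemma (Inversion)** *For $1\le\gamma\le\bar\beta$,*

$$\|Cv_D^{(m)}-f_P^*\|_{\gamma,\nu}^2=O_P(\lambda^{\beta-\gamma}),\qquad\|v_D^{(m)}\|_\nu^2=O_P(\lambda^{\bar\beta-2}).$$

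*Proof.* Now put $\Delta_l:=v_D^{(l)}-v_P^{(l)}$. Then

$$(C_D+\lambda)\Delta_l=(f_D^{(m)}-f_P^*)+\lambda\Delta_{l-1}-(C_D-C)v_P^{(l)}.$$

By (12), $\mathbb E\|(C_D-C)v_P^{(l)}\|_H^2\lesssim\lambda^{\bar\beta-2}/n\le\lambda^{\beta-1}$. Also $\|\lambda\Delta_{l-1}\|_H\le\|(C+\lambda)\Delta_{l-1}\|_H$. Lemma 5.2 and induction therefore give $\|(C+\lambda)\Delta_m\|_H^2=O_P(\lambda^{\beta-1})$. Hence, for all $1\le\gamma\le2$,

$$\|C\Delta_m\|_{\gamma,\nu}^2=\|C^{(3-\gamma)/2}\Delta_m\|_H^2\le\lambda^{1-\gamma}\|(C+\lambda)\Delta_m\|_H^2=O_P(\lambda^{\beta-\gamma}).$$

For $\gamma=2$ the left side equals $\|\Delta_m\|_\nu^2$. Both claims follow with (12). ∎

The embedding property enters the upper bound only through the next lemma. It dominates the unknown norm by a stronger known one.

**5.4 Lemma (Comparison of Norms)** *If $\nu\in\mathfrak N_\alpha$ and $\theta_\alpha<\theta<1$, then $\|f\|_{2-\theta,\nu}\lesssim\|f\|_{2-\eta,\mu}$ for all $f\in H$.*

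*Proof.* The embedding property, log-convexity and $w>0$ give $\|g\|_\infty\le A\|g\|_\nu^{1-\alpha}\|g\|_H^\alpha$ for $g\in H$. Apply this to $g=h\chi_Q$, where $h\ne0$. Hölder's inequality and (8) yield

$$\|h\|_\mu^2\lesssim t_j^p\sum_{Q\in\mathcal Q_j}\|h\chi_Q\|_\infty^2\lesssim t_j^p\,\|h\|_\nu^{2(1-\alpha)}\big(\|h\|_H^2+t_j^{-1}\|h\|_\mu^2\big)^\alpha.$$

Choose $j\ge0$ with $t_j\asymp\|h\|_\mu^2/\|h\|_H^2$. Rearranging gives, for every $s>0$,

$$\|h\|_\mu^2\lesssim\|h\|_\nu^{2(1-\theta_\alpha)}\|h\|_H^{2\theta_\alpha}\le s^{-\theta_\alpha}\big(\|h\|_\nu^2+s\|h\|_H^2\big).$$

Thus $C_\mu+s^{1-\theta_\alpha}\lesssim s^{-\theta_\alpha}(C_\nu+s)$ in the operator order, and inversion reverses this order. Since $\int_0^\infty s^{\theta-1}(u+s)^{-1}ds$ is a constant multiple of $u^{\theta-1}$,

$$\|f\|_{2-\theta,\nu}^2\asymp\int_0^\infty s^\theta\langle f,(C_\nu+s)^{-1}f\rangle_H\frac{ds}s\lesssim\int_0^\infty s^{\theta-\theta_\alpha}\langle f,(C_\mu+s^{1-\theta_\alpha})^{-1}f\rangle_H\frac{ds}s.$$

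The substitution $s'=s^{1-\theta_\alpha}$ turns the last integral into a constant multiple of $\|f\|_{2-\eta,\mu}^2$. ∎

*Proof of Theorem 3.3.* Part (i) is Lemma 5.2. For (ii), put $v:=v_D^{(m)}$ and let $C'$ be the empirical operator of the $x_i'$. Then

$$\tilde f-C_\nu v=\Pi_t(C'-C_\nu)v-(\mathrm{Id}-\Pi_t)C_\nu v.$$

In this proof, $(\mu_i,e_i)$ is the eigensystem of $C_\mu$. Since $C_\nu v=\sum_i\mu_i\langle wv,e_i\rangle_{L_2(\mu)}e_i$,

$$\|(\mathrm{Id}-\Pi_t)C_\nu v\|_{2-\eta,\mu}^2\le t^\eta\|wv\|_\mu^2\le Gt^\eta\|v\|_\nu^2.$$

We have $\eta<\theta\le p$ and $F_\mu(s)\lesssim s^{-p}$. Dyadic summation therefore gives

$$\mathbb E\big[\|\Pi_t(C'-C_\nu)v\|_{2-\eta,\mu}^2\mid D\big]\le\frac{\|v\|_\nu^2}N\sup_x\sum_{\mu_i\ge t}\mu_i^\eta e_i(x)^2\lesssim\frac{t^{\eta-p}}N\|v\|_\nu^2=t^\eta\|v\|_\nu^2.$$

By Lemmas 5.3 and 5.4,

$$\|\tilde f-f_P^*\|_{\gamma,\nu}^2=O_P\big(\lambda^{\beta-\gamma}+\lambda^{\bar\beta-2}N^{-\eta/p}\big).$$

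For $\beta\ge2$ this is the asserted rate. For $\beta<2$ we have $N^{-\eta/p}\le\lambda^\theta$, so both terms are at most $\lambda^{\beta-\gamma}=\max\{n^{-\rho_1},N^{-\rho_2}\}$. ∎

### Lower Rates

*Proof of Theorem 3.4(i).* This is the standard argument, as in [5, 7]. Take $\nu=\mu$, Gaussian noise, $M:=\lceil n^{p/(\beta+p)}\rceil$ and $\tau:=n^{-\varepsilon/2}$. Consider the targets $(\tau/n)^{1/2}\sum_{i=1}^M\omega_ie_{M+i}$ with $\omega\in\{0,1\}^M$. Their squared $\beta$-norms are $\lesssim\tau$. By the Gilbert–Varshamov bound [15, Lemma 2.9], at least $2^{M/8}$ of them have pairwise squared $\gamma$-distances $\gtrsim\tau n^{-\rho_1}$. The Kullback–Leibler divergences between the sample distributions are at most $\tau M/(2\sigma^2)=o(M)$. Fano's inequality gives the claim. ∎

For part (ii), we view an estimate $f$ as the functional $\langle f,\cdot\rangle_H$, and we lower the density on random cubes of all small sizes. Two classical ideas guide the argument. Points have zero capacity in $H^s$ for $s\le d/2$, see [1], and random families of small sets hit sets that are large in the sense of capacity, see [9]. We prove the quantitative statements that we need.

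For $\kappa>0$ and $0<\theta<1$ put

$$\eta_\kappa:=\theta-\kappa(1-\theta)=(1+\kappa)\Big(\theta-\frac\kappa{1+\kappa}\Big).$$

**5.5 Lemma (Test Functions)** *Let $\nu=w\mu$ with $0<w\le G$, let $\varphi$ be $M$-regular, let $f\in H$, and put $u_Q:=\langle f,\varphi\chi_Q\rangle_H$. If $0<\theta\le p$, then*

$$\sum_{j\ge M}\sum_{Q\in\mathcal Q_j}u_Q^2\lesssim\min\big\{\|f\|_{2-\theta,\nu}^2,\ t_M^p\|f\|_{2,\nu}^2\big\}.\tag{14}$$

*Let $\omega_Q\in\{0,1\}$ be such that $w\le Gt_j^\kappa$ on $Q\cap X$ whenever $Q\in\mathcal Q_j$ and $\omega_Q=1$. Then, for $0<\theta<1$,*

$$\sum_{j\ge M}t_j^{\eta_\kappa-p}\sum_{Q\in\mathcal Q_j}\omega_Qu_Q^2\lesssim\min\big\{\|f\|_{2-\theta,\nu}^2,\ t_M^{\eta_\kappa+\kappa}\|f\|_{2,\nu}^2\big\}.\tag{15}$$

*Proof.* Let $j\ge M$, and suppose that $w\le Gq$ on all cubes of a family $\mathcal S\subseteq\mathcal Q_j$. For $h:=\sum_{\mathcal S}u_Q\varphi\chi_Q$ we have $\langle f,h\rangle_H=\sum_{\mathcal S}u_Q^2$. By (9), $\langle h,(C_\nu+qt_j)h\rangle_H\lesssim qt_j^p\sum_{\mathcal S}u_Q^2$. The Cauchy–Schwarz inequality gives

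$$\sum_{Q\in\mathcal S}u_Q^2\lesssim qt_j^p\,\langle f,(C_\nu+qt_j)^{-1}f\rangle_H.$$

If $(s_j)$ is a decreasing geometric sequence and $0<b<1$, then

$$\sum_{j\ge M}\frac{s_j^b}{u+s_j}\lesssim\min\{u^{b-1},s_M^b/u\},\qquad u>0.$$

For (14), take $q=1$, $s_j=t_j$ and $b=p$, and use $\|f\|_{2-p,\nu}\lesssim\|f\|_{2-\theta,\nu}$. For (15), take $q=t_j^\kappa$, $s_j=t_j^{1+\kappa}$ and $b=\theta$, and note that $t_j^{\eta_\kappa+\kappa}=s_j^\theta$. ∎

In particular, no nonzero finite kernel expansion lies in $[H]_\nu^{2-p}$. Indeed, for such an expansion and $\varphi=1$, the inner sum in (14) stays bounded away from zero as $j\to\infty$.

**Random Marginals** Call $\kappa>0$ *admissible* if $\kappa/(1+\kappa)<\theta_\alpha$. Fix such a $\kappa$ and an integer $J\ge2$. For $j\ge J$ and $Q\in\mathcal Q_j$, let $\omega_Q$ be independent Bernoulli variables with mean $j^{-2}$. We call $Q$ *marked* if $\omega_Q=1$. Define

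$$\tilde w(x):=\inf\big(\{1\}\cup\{t_j^\kappa:\ x\in Q\in\mathcal Q_j,\ Q\text{ marked}\}\big),\qquad Z:=\int\tilde w\,d\mu,\qquad\nu_\omega:=Z^{-1}\tilde w\mu.$$

The expected number of marked cubes containing a given point is $\lesssim1/J$. Hence, almost surely, $\tilde w>0$ holds $\mu$-a.e., and $Z\to1$ in probability as $J\to\infty$.

The mean $\bar w:=\mathbb E\tilde w(x)$ is the same for almost all $x$, and $\operatorname{Var}\tilde w(x)\lesssim1/J$. The variables $\tilde w(x)$ and $\tilde w(x')$ are independent if $|x-x'|_\infty\ge2^{1-J}$. Expanding the squared Hilbert–Schmidt norm of

$$Z(C_{\nu_\omega}-C_\mu)=\int(\tilde w(x)-\bar w)\big(k(x,\cdot)\otimes k(x,\cdot)-C_\mu\big)\,d\mu(x)$$

therefore gives

$$\mathbb E\big[Z^2\|C_{\nu_\omega}-C_\mu\|^2\big]\lesssim2^{-Jd}/J.\tag{16}$$

**5.6 Lemma (The Marginals Belong to $\mathfrak N_\alpha$)** *There is an $A_0$, depending only on $H$ and $\alpha$, such that the following holds for $A\ge A_0$. We have $\mu\in\mathfrak N_\alpha$. For admissible $\kappa$ and every sufficiently small $c>0$, there are events $\Omega_J$ with $\mathbb P(\Omega_J)\to1$ on which $Z\ge\max\{1/G,3/4\}$, $\nu_\omega\in\mathfrak N_\alpha$, and*

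$$C_\mu\lesssim C_{\nu_\omega}+t_J^{1-c}.\tag{17}$$

*Proof.* Write $\nu:=\nu_\omega$. Let $c\in(0,1)$ be so small that

$$\alpha':=p+(1-p)\frac{\kappa}{1-c+\kappa}<\alpha.$$

For $j\ge J$, let $E_j$ be the union of the marked cubes of levels $\ge j$, and put $i:=\lfloor(1-c)j\rfloor$. For $Q'\in\mathcal Q_i$,

$$t_i^{-p}\mu(E_j\cap Q')\le S:=\sum_{l\ge j}\ \sum_{Q\in\mathcal Q_l,\ Q\cap Q'\ne\emptyset}\omega_Q\,t_i^{-p}\mu(Q).$$

The summands are independent and at most $V:=K2^{-cjd}$ for a constant $K$, and $\mathbb ES\lesssim1/J$. Since $\mathbb Ee^{S/V}\le e^{2\mathbb ES/V}$, we have $\mathbb P(S>b)\le e^{-b/(2V)}$ for each fixed $b>0$ and all large $J$. The sum of these bounds over $j\ge J$ and $Q'\in\mathcal Q_i$ tends to zero.

Let $\Omega_J$ be the event that all the sums $S$ are at most $b$, that $\tilde w>0$ a.e., and that $Z\ge\max\{1/G,3/4\}$. For $b$ small enough, (8) gives on $\Omega_J$

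$$\int_{E_j}h^2\,d\mu\le2^db\,t_i^p\sum_{Q'\in\mathcal Q_i}\|h\chi_{Q'}\|_\infty^2\le\tfrac12\big(\|h\|_\mu^2+t_i\|h\|_H^2\big).$$

Hence

$$\|h\|_\mu^2\le2\int_{X\setminus E_j}h^2\,d\mu+4^rt_j^{1-c}\|h\|_H^2.$$

The density of $\nu$ is at least $1$ outside $E_J$, which proves (17). It is at least $t_j^\kappa$ outside $E_j$, so

$$\|h\|_\mu^2\le2t_j^{-\kappa}\|h\|_\nu^2+4^rt_j^{1-c}\|h\|_H^2.\tag{18}$$

For $0\le j<J$, inequality (18) follows from the bound outside $E_J$.

By (10), (11) and (17), we have $F_\nu(s)\le K_1s^{-p}$ for $t_J^{1-c}\le s\le1$, where $K_1$ depends only on $H$. Inserting (18) into (10) with $s=t_j^{1-c}$, and then using (11), gives $F_\nu(t_j^{1-c+\kappa})\lesssim t_j^{-(1-c)p-\kappa}$ for all $j\ge0$. By monotonicity, $F_\nu(s)\lesssim s^{-\alpha'}$ for all $s\le1$. Summing over dyadic ranges of eigenvalues yields

$$\sup_x\sum_i\mu_i^\alpha e_i(x)^2\le K_2+K_3\,t_J^{(1-c)(\alpha-\alpha')},$$

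where $K_2$ depends only on $H$ and $\alpha$, and $K_3$ does not depend on $J$. By the Cauchy–Schwarz inequality, the left side bounds the squared embedding norm. Thus $A_0^2:=K_2+1$ works for large $J$, and we set $\Omega_J:=\emptyset$ for the remaining $J$. Since $F_\mu(s)\lesssim s^{-p}$, we may enlarge $K_2$ so that $\mu$ is covered too. ∎

The source condition depends on $\nu_\omega$, so the targets must depend on $\omega$. We choose them such that the labels reveal almost nothing about $\omega$.

In the next two lemmas, $A\ge A_0$, $0<\theta\le p$, $\gamma=2-\theta<\beta$, and $\kappa$ is admissible with $\eta_\kappa>0$. Let $J$ be the least integer with $2^{Jd}\ge n$, so that $t_J\asymp n^{-1/p}$. Put

$$\lambda:=t_J^{\eta_\kappa/\theta}\ \text{ if }\beta<2,\qquad\lambda:=1\ \text{ if }\beta\ge2.$$

**5.7 Lemma (Targets)** *There are a deterministic $f_0\in H$, a deterministic $J$-regular $\varphi$, a number $a\asymp\lambda^{(\bar\beta-2)/2}$, functions $f_\omega\in H$, and events $\Omega_J'\subseteq\Omega_J$ with $\mathbb P(\Omega_J')\to1$, such that on $\Omega_J'$, with $\nu=\nu_\omega$:*

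*(i) $\|f_\omega\|_{\beta,\nu}\le B$ and $\|f_\omega\|_{2,\nu}\lesssim a$;*

*(ii) $n\|f_\omega-f_0\|_\nu^2\lesssim J^{-1/2}$;*

*(iii) $\langle f_\omega,\varphi\rangle_H\ge2a$ and $\|\varphi\|_{\theta,\nu}^2\lesssim\lambda^{-\theta}$.*

*Proof.* It suffices to obtain $\|f_\omega\|_{\beta,\nu}\lesssim1$ and $\langle f_\omega,\varphi\rangle_H\gtrsim a$ in place of the two explicit bounds, because $f_\omega$, $f_0$ and $a$ can afterwards be multiplied by constants. Fix a nonzero $\psi\in C_c^\infty(X)$.

*Case $\beta\ge2$.* Take $\varphi:=\psi$, $a:=1$, $f_\omega:=C_\nu^m\psi$ and $f_0:=C_\mu^m\psi$ with an integer $m\ge\beta/2$. Then (i) follows from (3). By (16) and Markov's inequality,

$$\|f_\omega-f_0\|_H^2\lesssim\|C_\nu-C_\mu\|^2\lesssim n^{-1}J^{-1/2}$$

with probability tending to one. This gives (ii). It also gives (iii), since $\langle f_0,\psi\rangle_H>0$ and $\|\psi\|_{\theta,\nu}\lesssim\|\psi\|_H$.

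*Case $\beta<2$.* Since $0<\eta_\kappa<\theta$, we have $t_J\le\lambda\to0$. Let $\varphi(x):=\psi(x)\cos(\lambda^{-1/(2r)}x^{(1)})$, where $x^{(1)}$ is the first coordinate. This function is $J$-regular, and $\|\varphi\|_\mu\asymp1$. Its Fourier transform shows that $\|\varphi\|_{H^{\pm r}(\mathbb R^d)}\lesssim\lambda^{\mp1/2}$. Hence

$$\|\varphi\|_H\lesssim\lambda^{-1/2},\qquad\|C_\mu\varphi\|_H=\sup_{\|h\|_H\le1}\int\varphi h\,d\mu\lesssim\lambda^{1/2}.$$

Log-convexity gives $\|\varphi\|_{\theta,\nu}^2\lesssim\lambda^{-\theta}$. In Lemma 5.6 choose $c$ with $1-c>\max\{p,\eta_\kappa/\theta\}$, and put

$$s:=t_J^{1-c},\qquad a:=\lambda^{(\beta-2)/2},\qquad f_0:=aC_\mu\varphi,\qquad f_\omega:=C_\nu(C_\nu+s)^{-1}f_0.$$

Then $\|f_\omega\|_H\le\|f_0\|_H\lesssim a\lambda^{1/2}\le1$. By (17),

$$\|f_\omega\|_{2,\nu}\le\|(C_\nu+s)^{-1/2}f_0\|_H\lesssim a\|C_\mu^{1/2}\varphi\|_H\lesssim a.$$

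Log-convexity now gives $\|f_\omega\|_{\beta,\nu}\lesssim a\lambda^{(2-\beta)/2}=1$, which proves (i). Since $f_0-f_\omega=s(C_\nu+s)^{-1}f_0$, we have

$$\|f_\omega-f_0\|_\nu^2\le s\|f_0\|_H^2\lesssim n^{-(1-c)/p},\qquad|\langle f_\omega-f_0,\varphi\rangle_H|\lesssim a(s/\lambda)^{1/2}=o(a).$$

The first bound gives (ii). The second gives (iii), because $\langle f_0,\varphi\rangle_H=a\|\varphi\|_\mu^2$. ∎

**5.8 Lemma (Lower Bound)** *Let $0<\varepsilon\le\kappa(1-\theta)$ and $\delta:=t_J^{\eta_\kappa+\varepsilon}$. Then*

$$\lim_{n\to\infty}\ \inf_{D\mapsto f_D}\ \sup_{P\in\mathfrak P_{\alpha,\beta}}P^n\big(\|f_D-f_P^*\|_{\gamma,\nu}^2>a^2\delta\big)=1.$$

*Proof.* Draw $\omega$, and then draw $D$ with marginal $\nu_\omega$, target $f_\omega$ and $\mathcal N(0,\sigma^2)$ noise. On $\Omega_J'$ this distribution lies in $\mathfrak P_{\alpha,\beta}$. Put

$$\mathcal A:=\Omega_J'\cap\big\{\|f_D-f_\omega\|_{\gamma,\nu_\omega}^2\le a^2\delta\big\}.$$

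Since $\mathbb P(\Omega_J')\to1$, it suffices to show that $\mathbb P(\mathcal A)\to0$ uniformly over all methods.

*Step 1: Separating the data from most marks.* We change the experiment twice. Each change alters $\mathbb P(\mathcal A)$ by $o(1)$, uniformly over all methods.

First, we generate the labels with $f_0$ in place of $f_\omega$. This is justified by Lemma 5.7(ii) and Pinsker's inequality.

Second, we generate the inputs by rejection sampling. Draw independent $z_1,\dots,z_{2n}$ from $\mu$ and independent uniform variables $U_i$ on $[0,1]$. Accept $z_i$ if $U_i\le\tilde w(z_i)$. On $\Omega_J'$ we have $Z\ge3/4$, so at least $n$ points are accepted with probability $1-o(1)$. Conditionally on this and on $\omega$, the first $n$ accepted points are i.i.d. from $\nu_\omega$. If fewer are accepted, we set $f_D:=0$.

Call a cube *free* if it contains no $z_i$. Let $\mathcal F$ be generated by the $z_i$, the $U_i$, the noise, and the marks of the cubes that are not free. Then $f_D$ is $\mathcal F$-measurable. Given $\mathcal F$, the marks of the free cubes are independent and have their original distributions.

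*Step 2: Consequences of a small error.* Put $\zeta_J:=1$. For $j>J$, let

$$B_j:=\bigcup_{i\le2n}\big(z_i+(-2^{-j},2^{-j})^d\big),\qquad\zeta_j:=\sum_{Q\in\mathcal Q_j,\ Q\cap B_j\ne\emptyset}\chi_Q.$$

This sum has $\lesssim n$ terms, is $j$-regular, and equals $1$ on $B_j\cap X$. We consider the countably many pairs

$$(\phi,M)=(\varphi,J)\qquad\text{and}\qquad(\phi,M)=\big(\varphi(\zeta_L-\zeta_M),M\big),\quad J\le L<M.$$

In each pair, $\phi$ is $M$-regular with a uniform constant.

On $\mathcal A$ we have $f_D\in H$. Put $u:=a^{-1}\langle f_D,\cdot\rangle_H$. By (3) and Lemma 5.7(iii),

$$|\langle f_D-f_\omega,\varphi\rangle_H|\lesssim a(\delta\lambda^{-\theta})^{1/2}=o(a),$$

so $u(\varphi)\ge1$ for large $n$.

The restriction on $\varepsilon$ gives $t_J^p\le\delta$ and $t_J^{\eta_\kappa+\kappa}\le\delta$. In Lemma 5.5, apply the first entry of each minimum to $f_D-f_\omega$ and the second entry to $f_\omega$. This gives a constant $K$ such that on $\mathcal A$, for all our pairs,

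$$\sum_{j\ge M}\sum_{Q\in\mathcal Q_j}u(\phi\chi_Q)^2\le K\delta,\tag{19}$$

$$\sum_{j\ge M}t_j^{\eta_\kappa-p}\sum_{Q\in\mathcal Q_j}\omega_Q\,u(\phi\chi_Q)^2\le K\delta.\tag{20}$$

Let $\mathcal B\supseteq\mathcal A$ be the event that $f_D\in H$, that $u(\varphi)\ge1$, and that (19) holds for all pairs. Then $\mathcal B\in\mathcal F$. We show that, on $\mathcal B$, inequality (20) is conditionally unlikely for one $\mathcal F$-measurable choice of the pair.

*Step 3: Finding mass away from the data.* Put $c:=\varepsilon/5<1$ and work on $\mathcal B$. The numbers $b_j:=u(\varphi\zeta_j)$ satisfy $b_J\ge1$. By the Cauchy–Schwarz inequality and (19), $\sum_{j>J}b_j^2\lesssim n$. Hence the first level $j^*>J$ with $b_{j^*}\le1/2$ satisfies $j^*-J\lesssim n$.

Starting at $J$, iterate the map $L\mapsto\min\{j^*,\lfloor(1+c)L\rfloor\}$. For large $n$ it reaches $j^*$ in $\lesssim\log n$ steps. Take the first step $L\to M$ with the largest decrease of $b_j$. Then $J\le L<M\le(1+c)L$, and $\phi:=\varphi(\zeta_L-\zeta_M)$ satisfies

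$$u(\phi)=b_L-b_M\gtrsim1/\log n.$$

For $M<j\le(1+c)M$, let $\mathcal S_j$ be the family of those $Q\in\mathcal Q_j$ for which $\phi\chi_Q$ is not identically zero on $X$. These families have three properties.

- All their cubes are free. Indeed, $\phi$ vanishes on $B_M\cap X$, and a cube of level $j>M$ that contains some $z_i$ lies in $B_M$.
- We have $\sum_{Q\in\mathcal S_j}|u(\phi\chi_Q)|\ge u(\phi)\gtrsim1/\log n$.
- We have $|\mathcal S_j|\lesssim2^{Jd}2^{(j-L)d}=t_J^{-p}t_L^pt_j^{-p}$. Indeed, $\{\phi\ne0\}\cap X$ is covered by $\lesssim2^{Jd}$ cubes of side length $2^{1-L}$, both for $L=J$ and for $L>J$.

*Step 4: The marks hit this mass.* The levels above satisfy $j\le(1+3c)L$. Hence $t_j^{\eta_\kappa}\ge t_L^{\eta_\kappa+3c}$ and $j^2\lesssim t_L^{-c}$. Since $\eta_\kappa+4c\le p$ and $t_L\le t_J$,

$$\frac{t_j^{\eta_\kappa-p}}{j^2|\mathcal S_j|\,\delta}\gtrsim\frac{t_J^p\,t_L^{\eta_\kappa+4c-p}}\delta\ge\frac{t_J^{\eta_\kappa+4c}}\delta=t_J^{-c}.$$

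Also $1/\delta\ge t_J^{-c}$, and $\sum_{M<j\le(1+c)M}1/j\ge c/3$ for large $n$.

Apply Lemma A.1 conditionally on $\mathcal F$, with $u_Q=u(\phi\chi_Q)$, $W_j=t_j^{\eta_\kappa-p}$ and $\delta_1=\delta_2=K\delta$. On $\mathcal B$, the conditional probability of (20) is at most $e^{1-\Lambda/2}$, where $\Lambda\gtrsim t_J^{-c}/\log^2n\to\infty$. The constants do not depend on the method. Hence $\mathbb P(\mathcal A)\to0$ uniformly. ∎

*Proof of Theorem 3.4(ii).* First let $2-p\le\gamma<2$. In Lemma 5.8,

$$a^2\delta\asymp n^{-\frac{(\bar\beta-\gamma)\eta_\kappa}{p\theta}-\frac\varepsilon p}.$$

Let $\kappa/(1+\kappa)$ increase to $\min\{\theta,\theta_\alpha\}$. Then $\kappa$ is admissible and $\eta_\kappa>0$. Moreover, $\eta_\kappa$ decreases to $\eta$ if $\gamma<\gamma_\alpha$, and to $0$ otherwise. Since $\varepsilon$ can be arbitrarily small, the claim follows.

If $\gamma\ge2$, choose $\gamma'\in[\max\{2-p,\gamma_\alpha\},2)$ and use $\|\cdot\|_{\gamma',\nu}\lesssim\|\cdot\|_{\gamma,\nu}$. ∎

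*Proof of Theorem 3.6.* In this proof, choose $\theta$ with $2-\gamma\le\theta\le p$ and $0<\theta<\theta_\alpha$. Choose $\kappa$ with $\theta<\kappa/(1+\kappa)<\theta_\alpha$. Then $\kappa$ is admissible and $\eta_\kappa<0$. Fix $J$ with $\mathbb P(\Omega_J)>0$.

Let $f\in H\setminus\{0\}$ be fixed. We claim that $f\notin[H]_{\nu_\omega}^{2-\theta}$ almost surely on $\Omega_J$. Smooth functions are dense in $H$, so there is a $\varphi\in C_c^\infty(\mathbb R^d)$ with $\langle f,\varphi\rangle_H=1$. Put $u_Q:=\langle f,\varphi\chi_Q\rangle_H$. If $\sum_{j\ge J}\sum_{Q\in\mathcal Q_j}u_Q^2=\infty$, the claim follows from (14).

Otherwise, apply Lemma A.1 to the levels $M<j\le2M$, with $\mathcal S_j=\mathcal Q_j$, $b=1$, $W_j=t_j^{\eta_\kappa-p}$ and any fixed $\delta_2$. As $M\to\infty$, we can take $\delta_1\to0$, and

$$\frac{W_j}{j^2|\mathcal Q_j|}\gtrsim\frac{t_j^{\eta_\kappa}}{j^2}\to\infty.$$

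Thus $\Lambda\to\infty$. Since $\delta_2$ was arbitrary, the left side of (15), summed from level $J$, is almost surely infinite. This proves the claim.

Since $[H]_\nu^\gamma\subseteq[H]_\nu^{2-\theta}\subseteq H$, Fubini's theorem shows that for almost every $\omega\in\Omega_J$ and all $n$, the set

$$\big\{D:\ f_D\in[H]_{\nu_\omega}^\gamma\setminus\{0\}\big\}$$

is a Lebesgue null set in $(X\times\mathbb R)^n$. Fix one such $\omega$ and put $\nu:=\nu_\omega$. Every $P^n$ in the theorem is absolutely continuous with respect to Lebesgue measure, which completes the proof. ∎

*Proof of Theorem 3.7.* By monotonicity of the norms we may assume $\gamma<2$. Call $D$ *bad* if $f_D\notin H$, or if $\langle f_D,\varphi\rangle_H=1$ for some $\varphi\in C_c^\infty(\mathbb R^d)$ that vanishes near $x_1,\dots,x_n$. A distribution supported in a finite set is a finite combination of derivatives of point masses. It therefore suffices to prove that $P^n(D\text{ is bad})\to0$.

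Fix $n$. Choose $\kappa$ with $\eta_\kappa+p<0$, and choose $q\in(0,1)$ with $Z_0:=(1-q)^{2^d}>1/G$. Define $\nu_\omega$ as before, but now mark only the cubes of a single level $j$, each with probability $q$. The computation leading to (16) shows that $Z\to Z_0$ and $\|C_{\nu_\omega}-C_\mu\|\to0$ in probability as $j\to\infty$.

Write $f_P^*=C_\mu^{(\beta-1)/2}h$ with $\|h\|_H\le B$, and put $f_\omega:=C_{\nu_\omega}^{(\beta-1)/2}h$. Then $f_\omega\to f_P^*$ in $H$ in probability. Let $P_\omega$ have marginal $\nu_\omega$, target $f_\omega$ and $\mathcal N(0,\sigma^2)$ noise. It belongs to $\mathfrak P_{1,\beta}$ whenever $Z\ge1/G$.

Fix a bad $D$ whose inputs are distinct and avoid all dyadic hyperplanes. Suppose first that $f_D\in H$. For large $j$ there is a cube $Q\in\mathcal Q_j$ that contains no $x_i$ and satisfies $|\langle f_D,\varphi\chi_Q\rangle_H|\ge1/|\mathcal Q_j|\gtrsim t_j^p$. With probability $qZ_0^n$, this cube is marked and no cube containing an $x_i$ is marked. On this event,

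$$\frac{dP_\omega^n}{dP^n}(D)=Z_0^{-n}+o(1)\quad\text{in probability.}$$

If also $Z\ge1/G$, then (15) bounds $\|f_D\|_{\gamma,\nu_\omega}^2$ from below by a multiple of $t_j^{\eta_\kappa+p}\to\infty$, while $\|f_\omega\|_{\gamma,\nu_\omega}\lesssim1$. Hence, for every $T>0$,

$$\liminf_{j\to\infty}\mathbb E\Big[\frac{dP_\omega^n}{dP^n}(D)\,\mathbf 1\big\{Z\ge1/G,\ \|f_D-f_\omega\|_{\gamma,\nu_\omega}^2>T\big\}\Big]\ge q.$$

If $f_D\notin H$, the error is infinite, and the same bound holds without marking any cube. Integrating over $D$ and using Fatou's lemma gives

$$q\,P^n(D\text{ is bad})\le\sup_{\tilde P\in\mathfrak P_{1,\beta}}\tilde P^n\big(\|f_D-f_{\tilde P}^*\|_{\gamma,\tilde P_X}^2>T\big).$$

Take $T=\tau a_n$ and apply (4). ∎

## A. Appendix

**A.1 Lemma (Hitting Lemma)** *Let $I\subset\mathbb N$ be finite and non-empty. For $j\in I$, let $W_j>0$, and let the $\mathcal S_j$ be disjoint finite sets. Let $b,\delta_1,\delta_2>0$, and let $u_Q$ be real numbers with*

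$$\sum_{Q\in\mathcal S_j}|u_Q|\ge b\quad\text{for all }j\in I,\qquad\sum_{j\in I}\sum_{Q\in\mathcal S_j}u_Q^2\le\delta_1.$$

*Let the $\omega_Q$ be independent Bernoulli variables, with mean $j^{-2}$ for $Q\in\mathcal S_j$. Then*

$$\mathbb P\Big(\sum_{j\in I}W_j\sum_{Q\in\mathcal S_j}\omega_Qu_Q^2\le\delta_2\Big)\le e^{1-\Lambda/2},$$

*where*

$$\Lambda:=\frac{b^2}4\min\Big\{\min_{j\in I}\frac{W_j}{j^2|\mathcal S_j|\delta_2},\ \frac1{\delta_1}\Big(\sum_{j\in I}\frac1j\Big)^2\Big\}.$$

*Proof.* For $Q\in\mathcal S_j$ put $\xi_Q:=\min\{1,W_ju_Q^2/\delta_2\}$, and let $\Lambda':=\sum_jj^{-2}\sum_{Q\in\mathcal S_j}\xi_Q$. The event in question implies $\sum_Q\omega_Q\xi_Q\le1$. Since $1-e^{-\xi}\ge\xi/2$ on $[0,1]$, its probability is at most

$$e\,\mathbb E\exp\Big(-\sum_Q\omega_Q\xi_Q\Big)\le e^{1-\Lambda'/2}.$$

It remains to show that $\Lambda'\ge\Lambda$. Suppose that for some $j$, the $Q\in\mathcal S_j$ with $\xi_Q<1$ contribute at least $b/2$ to $\sum_{\mathcal S_j}|u_Q|$. Their squares then sum to at least $b^2/(4|\mathcal S_j|)$, so $\Lambda'\ge b^2W_j/(4j^2|\mathcal S_j|\delta_2)$.

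Otherwise, for every $j$, the $Q\in\mathcal S_j$ with $\xi_Q=1$ contribute at least $b/2$. With $\sigma_j^2:=\sum_{Q\in\mathcal S_j}u_Q^2$, there are at least $b^2/(4\sigma_j^2)$ of them. By the Cauchy–Schwarz inequality,

$$\Lambda'\ge\frac{b^2}4\sum_{j\in I}\frac1{j^2\sigma_j^2}\ge\frac{b^2}{4\delta_1}\Big(\sum_{j\in I}\frac1j\Big)^2.\qquad∎$$
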